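\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\title{The symmetric traveling salesman polytope has\\ geometric rank at most one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Padberg conjectured that the symmetric traveling salesman polytope of the complete graph on $n$ nodes has geometric rank $n-5$. We prove that, for $n\ge 5$, every facet of this polytope is a nonnegativity facet or shares a ridge with one. So the rank is at most one, as for the matching polytope, and the conjecture fails for every $n\ge 7$. For the asymmetric traveling salesman polytope of the complete digraph on $n\ge5$ nodes, we prove that the rank is at most two.
\end{abstract}

\section{Preliminaries}\label{sec:prelim}

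We use Padberg's notion of rank~\cite{Pa:13}, as it is presented in~\cite{ArKa:13}. Let $P$ be a polytope with integer vertices. Two facets of $P$ are \textbf{adjacent} if their intersection is a ridge, i.e., has dimension $\dim(P)-2$. This relation defines the \textbf{ridge graph} of $P$.

\begin{defn}
A set $\mathcal{G}$ of facets of $P$ is a formulation if every integer point in the affine hull of $P$ that satisfies the inequalities of $\mathcal{G}$ lies in $P$. It is a minimal formulation if no proper subset of it is a formulation.
\end{defn}

For a non-empty set $\mathcal{G}$ of facets, let $\rho(P,\mathcal{G})$ be the largest distance in the ridge graph from a facet of $P$ to the set $\mathcal{G}$.

\begin{defn}\label{def:rank}
Let $\mathcal{F}_0$ be the union of all minimal formulations of $P$. The geometric rank of $P$ is $\rho(P)=\rho(P,\mathcal{F}_0)$.
\end{defn}

One may also measure the rank from a single minimal formulation $\mathcal{G}$. Since $\rho(P)\le\rho(P,\mathcal{G})$, an upper bound on $\rho(P,\mathcal{G})$ is the stronger statement. Our main theorems are of this kind.

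Arulselvan and Karch~\cite{ArKa:13} proved Padberg's conjecture that matching polytopes have rank at most one. For the symmetric traveling salesman polytope, Padberg~\cite{Pa:13b} predicted a rank that grows linearly with the number of nodes. The rank would then distinguish a standard easy problem from a standard hard one. We show in Section~\ref{sec:tsp} that it does not. The proof for matchings uses the complete list of facets. No such list is known for the traveling salesman polytope, so we argue directly with an arbitrary valid inequality.

The closest earlier work is on the graphical relaxation~\cite{CoFoNa:85,NaRi:93}. The heavy edges of Section~\ref{sec:paths} are the edges of the tight triangles at a node in the sense of Naddef and Rinaldi~\cite{NaRi:93}, and they form the set $E^u(a)$ of Theis~\cite{Th:07}. Comparing coefficients by rerouting a closed walk at a repeated node is a standard technique in that literature. The passage from tours to Hamiltonian paths follows Queyranne and Wang~\cite{QuWa:93}. Connectivity in the ridge graph of the graphical polyhedron was studied in~\cite{OsReTh:07,Th:07}. Our new step is to choose a heavy edge that all the coefficient comparisons can avoid.

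\section{Properties of optimal Hamiltonian paths}\label{sec:paths}

In this section $(W,E)$ is a complete graph or a complete digraph on $m\ge4$ nodes. We treat the two cases together. In the directed case, edges, paths and cycles are all directed. Let $P\subseteq\mathbb{R}^E$ be the convex hull of the incidence vectors of the Hamiltonian paths. For $w\in\mathbb{R}^E$ and an edge set $H$, we write $w(H)=\sum_{e\in H}w_e$.

Fix a non-empty face $F$ of $P$ and a cost vector $c$ such that $F$ is the set of minimizers of $c$ over $P$. The Hamiltonian paths in $F$ are called \textbf{optimal}. \emph{We assume that every edge lies in some optimal path.} For an edge $e$, put
\[F_e=\{x\in F: x_e=0\}.\]
An edge $e$ is \textbf{heavy} if $c_e=\max_{f\in E}c_f$.

\begin{defn}
Let $H$ be an optimal path that contains a heavy edge. Deleting all heavy edges from $H$ leaves $k\ge2$ paths, called pieces. A piece may be a single node.
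\begin{itemize}
\item[(i)] A link is an edge that joins an end of a piece to an end of another piece. In the directed case, it must go from the last node of a piece to the first node of another piece.
\item[(ii)] A ring is a Hamiltonian cycle on $W$ that consists of the $k$ pieces and $k$ links.
\item[(iii)] The block of $H$ is the set of all links. We always regard a block as given together with its pieces and its rings.
\end{itemize}
\end{defn}

The pieces can be arranged in any cyclic order, so every link lies in a ring. The \textbf{closing edge} of $H$ is the edge that completes $H$ to a Hamiltonian cycle. This cycle is a ring, whose links are the closing edge and the heavy edges of $H$.

\begin{lem}\label{lem:ring}
Deleting any link from a ring gives an optimal path. All links are heavy.
\end{lem}
\begin{proof}
The new path consists of the pieces and $k-1$ links, while $H$ consists of the pieces and $k-1$ edges of maximum cost. So the new path costs no more than $H$. Hence it is optimal and its $k-1$ links are heavy. As $k\ge2$, every link occurs in such a path.
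\end{proof}

Let $e$ be a heavy edge. A vector $w\in\mathbb{R}^E$ is \textbf{$e$-flat} if $w(H)$ has the same value $\alpha$ for all optimal paths $H$ that avoid $e$. In other words, the equation $wx=\alpha$ holds on $F_e$.

A link $e$ of a block is \textbf{exceptional} for that block if $k=3$ and one of the following holds: the graph is directed, or $e$ joins two single-node pieces. In the undirected case a block has at most one exceptional link, since three single nodes cannot cover $W$.

\begin{lem}\label{lem:block}
Let $e$ be heavy, let $w$ be $e$-flat and let $B$ be a block with $k$ pieces. There is a number $\lambda$ with the following properties.
\begin{itemize}
\item[(a)] In a ring of $B$ that avoids $e$, every link has weight $\lambda$. In a ring of $B$ that contains $e$, the other $k-1$ links have total weight $(k-1)\lambda$.
\item[(b)] Unless $e$ is an exceptional link of $B$, we have $w_f=\lambda$ for all $f\in B\setminus\{e\}$.
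\end{itemize}
\end{lem}
\begin{proof}
Define $\lambda$ so that $\alpha-(k-1)\lambda$ is the total weight of the pieces. No piece contains $e$. By Lemma~\ref{lem:ring}, any $k-1$ links of a ring have total weight $(k-1)\lambda$, provided that none of them is $e$. If the ring avoids $e$, this holds for all choices of $k-1$ links, and so all its links have weight $\lambda$. This proves (a).

For (b), it remains to treat the links of a ring that contains $e$. Let its pieces be $A_1,\dots,A_k$ in cyclic order. Let $\ell_i$ be its link from $A_i$ to $A_{i+1}$, with indices modulo $k$ and $\ell_1=e$. By (a), it is enough to show that all but at most one of $\ell_2,\dots,\ell_k$ lie in rings that avoid $e$.

\medskip
\textbf{Case 1:} $k=2$. There is only one such link, so there is nothing to show.

\medskip
\textbf{Case 2:} $k=3$. Since $e$ is not exceptional, the graph is undirected and one of $A_1,A_2$ has two distinct ends. By symmetry, let it be $A_1$. Reversing $A_1$ gives a ring that contains $\ell_2$. Its only link between $A_1$ and $A_2$ uses the other end of $A_1$, so it avoids $e$.

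\medskip
\textbf{Case 3:} $k\ge4$. Keep the orientations of all pieces. Moving $A_1$ to the position between $A_3$ and $A_4$ gives a ring that contains $\ell_2$. Moving $A_2$ to that position instead gives a ring that contains $\ell_4,\dots,\ell_k$. In neither ring are $A_1$ and $A_2$ consecutive, so both avoid $e$. Only $\ell_3$ is left over.
\end{proof}

We now choose blocks $B_1,\dots,B_s$ greedily. Let $B_1$ be any block. There is one, because a heavy edge lies in an optimal path. As long as some block meets the union of the chosen blocks without being contained in it, we append such a block. When the process stops, put
\[U=B_1\cup\dots\cup B_s,\qquad U'=B_1\cup\dots\cup B_{s-1},\qquad N=U\setminus U'.\]
The set $N$ is non-empty. We record two properties.
\begin{itemize}
\item[(P1)] Every block that meets $U$ is contained in $U$.
\item[(P2)] If $e\in N$ and $w$ is $e$-flat, then $w$ is constant on $U'$.
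\end{itemize}
Property (P1) is the stopping rule. For (P2), note that none of $B_1,\dots,B_{s-1}$ contains $e$. So $w$ is constant on each of them by Lemma~\ref{lem:block}, and each of them after the first meets an earlier one.

\begin{defn}
An edge $e\in U$ is good if every $e$-flat vector is constant on $U\setminus\{e\}$.
\end{defn}

\begin{lem}\label{lem:good}
If $e$ is good, then $\dim(F_e)=\dim(F)-1$.
\end{lem}
\begin{proof}
Let $H$ be an optimal path that contains $e$, and let $g$ be its closing edge. The block of $H$ contains both $e$ and $g$, so $g\in U\setminus\{e\}$ by (P1). By Lemma~\ref{lem:ring}, the path $H-e+g$ is optimal. Such an $H$ exists, so $\emptyset\ne F_e\ne F$.

Let $wx=\alpha$ be any equation that holds on $F_e$. Applying it to $H-e+g$ gives
\begin{equation}\label{eq:exchange}
w(H)=\alpha+w_e-w_g.
\end{equation}
Since $e$ is good, $w_g$ has the same value $\lambda$ for all such $H$. Hence
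\[wx-\alpha=(w_e-\lambda)\,x_e\qquad\text{for all }x\in F.\]
Thus the affine functions on $F$ that vanish on $F_e$ are exactly the multiples of $x_e$. So $F_e$ has codimension one in $F$.
\end{proof}

\section{Traveling salesman polytope and Padberg's conjecture}\label{sec:tsp}

Let $V$ be a set of $n\ge5$ nodes. The symmetric traveling salesman polytope $Q_n$ is the convex hull of the incidence vectors of the tours (Hamiltonian cycles) of the complete graph on $V$. Let $\delta(S)$ be the set of edges with exactly one end in $S$. The affine hull of $Q_n$ is given by the degree equations $x(\delta(v))=2$, $v\in V$. Each of the following inequalities defines a facet of $Q_n$~\cite{GrPa:79,GrPa:85}.
\begin{itemize}
\item[(i)] $x_e\ge0$ for an edge $e$. These are the \textbf{trivial} facets.
\item[(ii)] $x(\delta(S))\ge2$ for $2\le|S|\le n-2$. The sets $S$ and $V\setminus S$ give the same facet.
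\item[(iii)] $x(\delta(Y))+\sum_{i=1}^3x(\delta(T_i))\ge10$, where $T_1,T_2,T_3$ are pairwise disjoint node sets, each of which meets both $Y$ and $V\setminus Y$. These comb inequalities exist for $n\ge6$.
\end{itemize}
The asymmetric polytope $\vec Q_n$ is defined in the same way from the complete digraph. Its affine hull is given by the equations that all in-degrees and out-degrees are $1$. The inequalities (i) define facets of $\vec Q_n$. So do the inequalities (ii) in the form $x(\delta^+(S))\ge1$, where $\delta^+(S)$ is the set of edges leaving $S$; again $S$ and $V\setminus S$ give the same facet~\cite{GrPa:85}. For either polytope, $\mathcal{D}$ denotes the set of facets of types (i) and (ii). This is the usual subtour formulation.

Padberg~\cite{Pa:13b} conjectured, on the basis of computations for small $n$, that $\rho(Q_n)=n-5$ for all $n\ge5$.\footnote{The conjecture is quoted from memory. The text of~\cite{Pa:13b} was not available to us, and we have not examined its computations. With the definitions of Section~\ref{sec:prelim}, Theorem~\ref{thm:main} rules out the value $n-5$ already for $n=7$. None of our proofs depends on~\cite{Pa:13b}.} The following theorem disproves this for every $n\ge7$, whether the rank is measured from $\mathcal{F}_0$ or from $\mathcal{D}$.

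\begin{thm}\label{thm:main}
Let $n\ge5$, let $r\in V$, and let $F$ be a face of $Q_n$ that is contained in no trivial facet. Then there is an edge $e$, not incident to $r$, such that
\[\dim\{x\in F:x_e=0\}=\dim(F)-1.\]
In particular, every non-trivial facet of $Q_n$ is adjacent to a trivial facet, and $\rho(Q_n)\le\rho(Q_n,\mathcal{D})\le1$.
\end{thm}

\begin{thm}\label{thm:asym}
Let $n\ge5$. Every facet of $\vec Q_n$ is at distance at most $2$ from a trivial facet in the ridge graph. In particular, $\rho(\vec Q_n)\le\rho(\vec Q_n,\mathcal{D})\le2$.
\end{thm}

In the symmetric case we also determine both versions of the rank exactly.

\begin{thm}\label{thm:exact}
For $n\ge6$ we have $\rho(Q_n,\mathcal{D})=1$. For $n\ge5$, every facet of $Q_n$ belongs to some minimal formulation, so Definition~\ref{def:rank} gives $\rho(Q_n)=0$.
\end{thm}

\textit{Note: The value $0$ only reflects the abundance of minimal formulations. The geometric content lies in Theorem~\ref{thm:main}, which measures distance from the trivial facets alone.}

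\medskip
We first check that the facets in $\mathcal{D}$ have rank $0$.

\begin{lem}\label{lem:minimal}
For $n\ge5$, the set $\mathcal{D}$ is a minimal formulation, both for $Q_n$ and for $\vec Q_n$.
\end{lem}
\begin{proof}
A nonnegative integer solution of the degree equations is a union of disjoint cycles that cover $V$, where a doubled edge counts as a cycle of length two. We call it a \textbf{cycle cover}. The inequalities (ii) force it to be a tour, so $\mathcal{D}$ is a formulation.

The union of a cycle on $S$ and a cycle on $V\setminus S$ violates only the facet of $\mathcal{D}$ that belongs to $S$. So no facet of type (ii) can be dropped.

For $e=uv$, take three internally disjoint paths between $u$ and $v$ that cover $V$, each with at least one inner node. Give their edges the value $1$, give $e$ the value $-1$, and give all other edges the value $0$. The degree equations hold. A cut that separates $u$ from $v$ has value at least $3-1$. Every other cut has value at least $2$, since the union of the paths is $2$-edge-connected. So $x_e\ge0$ cannot be dropped.

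In the directed case, with $e=(u,v)$, direct two of the paths from $u$ to $v$ and the third from $v$ to $u$. Then $x(\delta^+(S))\ge2-1$ if $u\in S$ and $v\notin S$. For all other $S$ we get $x(\delta^+(S))\ge1$ from strong connectivity.
\end{proof}

To apply Section~\ref{sec:paths}, fix a node $r$ and put $W=V\setminus\{r\}$, so that $m=n-1\ge4$. Deleting $r$ is a bijection from the tours on $V$ to the Hamiltonian paths on $W$. The degree equations at the nodes of $W$ recover the deleted coordinates from the others. So deleting the coordinates at $r$ is an affine isomorphism from $Q_n$, or from $\vec Q_n$, onto the corresponding path polytope $P$. We identify the two polytopes. A face that is contained in no trivial facet then satisfies the assumption of Section~\ref{sec:paths}, and we use the notation of that section for it.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:good}, we only need to find a good edge.

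\medskip
\textbf{Case 1:} Some $e\in N$ is not exceptional for $B_s$. Let $w$ be $e$-flat. It is constant on $B_s\setminus\{e\}$ by Lemma~\ref{lem:block}(b), and on $U'$ by (P2). If $s=1$, then $U'$ is empty. If $s>1$, the two sets meet, because $B_s$ meets $U'$ and $e\notin U'$. In both cases $w$ is constant on $U\setminus\{e\}$, so $e$ is good.

\medskip
\textbf{Case 2:} Every edge of $N$ is exceptional for $B_s$. This block has at most one exceptional link, so $N=\{e\}$. Then $U\setminus\{e\}=U'$, and $e$ is good by (P2).

\medskip
A non-trivial facet is contained in no trivial facet. So it meets some trivial facet in a ridge. The bound on the rank now follows from Lemma~\ref{lem:minimal}.
\end{proof}

\textit{Note: Exceptional links do have to be treated separately. Take the facet $x_{12}=1$ of $Q_5$, with $r=3$ and $cx=-x_{12}$. It has dimension $4$ and contains six tours. The pieces are the edge $12$ and the single nodes $4$ and $5$. Forbidding the link $14$ leaves four tours, which span a ridge. Forbidding the exceptional link $45$ leaves only two.}

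\medskip
In the directed case all links of a block with three pieces are exceptional, and this argument may fail. We show that when it does, one step in the ridge graph leads to a facet that is adjacent to a trivial one.

\begin{proof}[Proof of Theorem~\ref{thm:asym}]
Let $F$ be a non-trivial facet, defined by $cx\ge\gamma$. If some edge of $U$ is good, then $F$ is adjacent to a trivial facet by Lemma~\ref{lem:good}. So assume that no edge is good.

\medskip
\textbf{Step 1:} The last block. If $B_s$ did not have three pieces, any $e\in N$ would be good, exactly as in Case 1 above. So it has three pieces, and hence two rings. Their sets of links $R$ and $R'$ partition $B_s$ into two triples.

Suppose that both $R$ and $R'$ meet $U'$. Take $e\in N$, say $R=\{e,f,g\}$ with $f\in U'$. Let $w$ be $e$-flat. By Lemma~\ref{lem:block}(a), we have $w=\lambda$ on $R'$ and $w_f+w_g=2\lambda$. By (P2), we have $w=\lambda$ on $U'$. Hence $w_f=w_g=\lambda$ and $e$ is good, a contradiction.

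So we may assume that $R\subseteq N$. Then $R'$ meets $U'$, unless $U'$ is empty. For any $e\in R$ and any $e$-flat $w$, Lemma~\ref{lem:block}(a) and (P2) now show that $w$ has a constant value $\lambda$ on $U\setminus R$, and that the two edges of $R\setminus\{e\}$ have total weight $2\lambda$. This has the following consequence.
\begin{itemize}
\item[($*$)] If such a $w$ takes equal values on two distinct edges of $U\setminus\{e\}$, at least one of which is in $R$, then $w$ is constant on $U\setminus\{e\}$.
\end{itemize}

\textbf{Step 2:} The edges of $R$ occur in rings only together. Let $L$ be the set of links of a ring of any block, and suppose that $L$ meets $R$. By (P1), $L\subseteq U$. We claim that $L=R$.

If $R\not\subseteq L$, take $e\in R\setminus L$. Every $e$-flat vector is constant on $L$ by Lemma~\ref{lem:block}(a), and $|L|\ge2$. So $e$ is good by ($*$). If $R\subsetneq L$, the ring has at least four pieces. Take any $e\in R$. Every $e$-flat vector is constant on $L\setminus\{e\}$ by Lemma~\ref{lem:block}(b), so again $e$ is good by ($*$). Both are contradictions, and the claim follows.

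Write $R=\{e,f,g\}$. If an optimal path contains an edge of $R$, apply the claim to the ring formed by the path and its closing edge. We see that the path contains exactly two edges of $R$, and that the third is its closing edge. By Lemma~\ref{lem:ring}, each of the three pairs occurs in an optimal path.

\medskip
\textbf{Step 3:} A ridge contained in $F$. Put $\varphi(x)=x_e+x_f-x_g$. On an optimal path, $\varphi$ equals $2$ if the path contains $e$ and $f$, and $0$ otherwise. Hence $G=\{x\in F:\varphi(x)=0\}$ is a face, and
\[F_e\subsetneq G\subsetneq F.\]
The first inclusion is strict because of the optimal paths that contain $e$ and $g$.

Let $wx=\alpha$ hold on $F_e$. Equation~\eqref{eq:exchange} did not use that $e$ is good. It shows that $wx-\alpha$ equals $w_e-w_g$ on all optimal paths through $e$ and $f$, and equals $w_e-w_f$ on all optimal paths through $e$ and $g$. So the affine functions on $F$ that vanish on $F_e$ form a space of dimension at most $2$. Together with the strict inclusions, this gives
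\[\dim(G)=\dim(P)-2,\qquad\dim(F_e)=\dim(P)-3.\]

\textbf{Step 4:} The other facet through $G$. Since $\varphi\ge0$ on $F$, the inequality
\begin{equation}\label{eq:tilt}
cx+t\,\varphi(x)\ge\gamma
\end{equation}
is valid for $P$ for small $t>0$. There are $(m-1)!$ Hamiltonian paths through $g$, and at most $(m-2)!$ of them contain any other given edge. As $m\ge4$, one of them avoids $e$ and $f$, and so has $\varphi=-1$. Hence there is a largest $t>0$ for which \eqref{eq:tilt} is valid. Let $F'$ be the face it defines.

The face $F'$ contains $G$. By the choice of $t$, it also contains a path $H^*$ with $\varphi(H^*)<0$. This path avoids $e$ and is not in $F$. Moreover, $F'$ contains no point of $F\setminus G$. So $F'$ is a facet, and it is adjacent to $F$.

Finally, the face $\{x\in F':x_e=0\}$ contains both $F_e$ and $H^*$, so its dimension is at least $\dim(P)-2$. It is not all of $F'$, since $G$ contains a path through $e$. Thus $F'$ is adjacent to the trivial facet of $e$. The bound on the rank follows from Lemma~\ref{lem:minimal}.
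\end{proof}

For Theorem~\ref{thm:exact} we need to tell cycle covers apart by facets.

\begin{lem}\label{lem:separate}
Let $z$ and $z'$ be distinct cycle covers of the complete graph on $n\ge5$ nodes, where $z'$ is not a tour. Then some inequality of type (ii) or (iii) is satisfied by $z$ and violated by $z'$.
\end{lem}
\begin{proof}
\textbf{Case 1:} Some cycle of $z'$ has a node set $S$ with $z(\delta(S))>0$. This number is even, so the inequality (ii) for $S$ does the job.

\medskip
\textbf{Case 2:} We have $z(\delta(S))=0$ for the node set $S$ of every cycle of $z'$. Choose such a cycle $C$, with node set $S$, so that $z$ and $z'$ differ inside $S$. A set of two or three nodes has only one cycle cover, so $|S|\ge4$.

We claim that some three consecutive edges of $C$ have total $z$-value at most $2$. The $|S|$ sums over three consecutive edges add up to $3z(C)\le3|S|$. If the claim fails, all these sums equal $3$, and $z(C)=|S|$. Then $z$ vanishes on the chords of $C$, so any two consecutive edges have total value $2$. It follows that $z=1$ on every edge of $C$, contrary to the choice of $C$.

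Let $v_1v_2,v_2v_3,v_3v_4$ be three such edges, and let $u\in V\setminus S$. Take the comb with
\[Y=\{u,v_2,v_3\},\quad T_1=\{v_1,v_2\},\quad T_2=\{v_3,v_4\},\quad T_3=V\setminus S.\]
It is of type (iii), since $|V\setminus S|\ge2$. For a cycle cover $y$ with $y(\delta(S))=0$, the left-hand side of its inequality is
\[14-2\,(y_{v_1v_2}+y_{v_2v_3}+y_{v_3v_4}).\]
This is at least $10$ for $y=z$, and it equals $8$ for $y=z'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
For $n\ge6$, there are two distinct cycle covers whose cycles have the same node sets, of sizes $2$ and $n-2$. They satisfy the same inequalities of $\mathcal{D}$. By Lemma~\ref{lem:separate}, $Q_n$ has a facet outside $\mathcal{D}$. With Theorem~\ref{thm:main}, this gives $\rho(Q_n,\mathcal{D})=1$.

Now let $n\ge5$. The trivial facets lie in the minimal formulation $\mathcal{D}$, so let $F$ be a non-trivial facet. Let $M$ be the polytope of all nonnegative solutions of the degree equations. Its vertices are integral~\cite[Chapter~30]{Sc:03}, so they are cycle covers. It contains $Q_n$ and has the same affine hull. If the inequality of $F$ were valid for $M$, it would define a facet of $M$, and $F$ would be trivial. Hence some cycle cover $z$ violates it.

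Let $\mathcal{G}$ be the set of all facets of $Q_n$ whose inequalities $z$ satisfies. It includes the trivial facets. By Lemma~\ref{lem:separate}, the integer solutions of the degree equations that satisfy $\mathcal{G}$ are exactly the tours and $z$. So $\mathcal{G}\cup\{F\}$ is a formulation, while no subset of $\mathcal{G}$ is one. Any minimal formulation contained in $\mathcal{G}\cup\{F\}$ therefore contains $F$.
\end{proof}

No other choice of starting facets makes the rank grow with $n$.

\begin{cor}
For $n\ge8$, the ridge graph of $Q_n$ has diameter at most $3$, and the ridge graph of $\vec Q_n$ has diameter at most $5$.
\end{cor}
\begin{proof}
By Theorems~\ref{thm:main} and~\ref{thm:asym}, it suffices to show that the trivial facets of any two distinct edges $e$ and $f$ are adjacent. Choose $r$ incident to neither edge and pass to $P$, where $m\ge7$.

Any other edge $g\in E$ lies in $(m-2)!$ Hamiltonian cycles on $W$. At most $4(m-3)!<(m-2)!$ of them contain $e$ or $f$, so one of them avoids both. Let $wx=\alpha$ hold on all Hamiltonian paths that avoid $e$ and $f$. Deleting the edges of this cycle one at a time shows that $w_g=\alpha/(m-1)$. So the equation is a combination of $x_e=0$, $x_f=0$ and the equation $x(E)=m-1$, which holds on all of $P$. Hence the two facets meet in a ridge.
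\end{proof}

Theorem~\ref{thm:main} can also be read as a statement about lifting. The trivial facet of an edge $e$ is the traveling salesman polytope of $K_n-e$, and all these facets are equivalent under permutations of the nodes. So, up to such a permutation, every non-trivial facet of $Q_n$ comes from a facet of this one polytope by lifting the single variable $x_e$. We do not know whether the bound $2$ in Theorem~\ref{thm:asym} can be lowered to $1$.

\end{document}
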